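\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[a4paper, lmargin=2.5cm, rmargin=2.5cm, bmargin=4cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{parskip}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\pn}[1]{\|#1\|_{\mathrm{path}}}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\wid}{width}

\title{\vspace{-1.5cm}Minimal-Norm Kernel Chains are\\ Finitely Deep and Exponentially Wide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
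A representer theorem replaces an infinitely wide network by a finite one that has the same values on $N$ data points and no larger norm. We determine how large the finite network has to be for the chain Reproducing Kernel Banach Space (cRKBS) of ReLU networks with $L$ hidden layers. We prove that $\min\{L,N-2\}$ hidden layers suffice, with at most $N(N-1)\cdots(N-k+1)$ neurons in the $k$th layer from the output. The size of the network is therefore bounded independently of $L$. The depth $N-2$ is optimal, and for $N>256L$ there are data that require $(N-16\sqrt{LN})^k$ neurons in the $k$th layer. For the ReLU this answers a question of Nakhleh and Nowak, whose bound was $N^k$. It also shows that the $N$ shared neurons per layer of Heeringa, Spek and Brune cannot always produce an exact minimiser. They do always reach the minimal norm up to a factor $2N^3$.
\\ \\
\textbf{keywords: }Neural networks, Reproducing Kernel Banach Spaces, Representer Theorem, Path norm
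\end{abstract}

\section{Introduction}
A function space for neural networks provides a norm with which to regularise learning, and its representer theorem says which finite architecture solves the regularised problem. For one hidden layer and $N$ data points, $N$ neurons are enough. For deep networks the right number has remained unknown.

\citet{heeringa2025} built Banach spaces for deep networks by composing reproducing kernels, and called them neural chain RKBSs (cRKBSs). Their main theorem states that such a space contains all networks of the given depth and that, on $N$ data points, each of its functions is a network with at most $N$ neurons per layer and shared inner weights. The proof expands every inner function in a common basis.

A change of basis keeps the values on the data, but it need not keep the norms of the inner functions. If these norms are kept, the direct argument gives each neuron its own $N$ predecessors, and the $k$th layer from the output has $N^k$ neurons. In this paper we locate the truth between $N$ and $N^k$ for the ReLU. Our starting point is that a neuron which clips none of the data values can be bypassed, while the part of the network below a neuron which does clip has one data point fewer to fit.

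\subsection{Related work}
We first recall the shallow case and then the bounds that are available in depth.

\subsubsection{Shallow neural networks}
Infinitely wide shallow networks are integrals of neurons against a measure, normed by total variation \citep{bach2017}. These spaces are RKBSs \citep{bartolucci2023}, and regularised problems in them have solutions with at most $N$ neurons \citep{parhi2021,bartolucci2023}. The mechanism is Carath\'eodory's theorem, which extends to general convex regularisers \citep{boyer2019,bredies2020}.

\subsubsection{Deep neural networks}
One family of results concerns compositions of vector-valued shallow networks and weight decay \citep{parhi2022,bartolucci2024}. Here quadratic width is enough at every depth: \citet{jacot2022} obtain $N(N+1)$ neurons per layer, and \citet{shenouda2024} obtain a bound of order $N^2$ through vector-valued variation spaces. The associated costs are in general not norms on functions; see \citet{ongie2026}.

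A second family iterates the shallow construction and does yield Banach spaces. For the ReLU these are the neural tree spaces of \citet{e2020}, whose norm is the function space version of the path norm \citep{neyshabur2015,barron2019}. They are the principal example of a neural cRKBS. \citet{nakhleh2026} extend the construction to many activation functions and prove a representer theorem with $N^k$ neurons in the $k$th hidden layer from the output. To our knowledge this is the best bound that respects the norm. They point out that the bound $N$ of \citet{heeringa2025} is derived in a finite-dimensional space, and they ask whether their own bound can be improved. They also show that, for the ReLU and one input variable, depth enlarges the unit ball by at most a constant factor. The saturation that we prove is of a different kind: it is isometric, holds in every input dimension, and concerns finite data.

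\subsection{Our contribution}
We strengthen the finite-data theorem of \citet{heeringa2025} for the ReLU so that it controls the weights of all layers, and we show that the resulting bounds are sharp. Write $\B^L$ for the ReLU cRKBS with $L$ hidden layers. The following theorem summarises Theorems~\ref{thm:upper}, \ref{thm:shared}, \ref{thm:depth} and~\ref{thm:width}.

\begin{theorem}\label{thm:summary}
Consider $N\geq3$ data points in $[-1,1]^d$.
\begin{enumerate}[(i)]
\item Every $f\in\B^L$ agrees on the data with a network of path norm at most $\|f\|_{\B^L}$ that has $\min\{L,N-2\}$ hidden layers and at most $N(N-1)\cdots(N-k+1)$ neurons in the $k$th hidden layer from the output.
\item The depth $N-2$ cannot be lowered. If $N>256L$, then for some data and some $f$ every network of depth $L$ with these values and path norm at most $\|f\|_{\B^L}$ has at least $(N-16\sqrt{LN})^k$ neurons in the $k$th hidden layer from the output, for all $k=1,\dots,L$.
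\item If a path norm of $2N^3\|f\|_{\B^L}$ is allowed, then one hidden layer of $N$ neurons suffices, and this layer is shared by all $f$ and all $L$.
\end{enumerate}
\end{theorem}

Part (i) improves the bound $N^k$ in every hidden layer but the last, and replaces its unbounded growth in $L$ by the bound $N!/2$. By part (ii), the optimal width is $(1-o(1))N^k$ for fixed $L$ and $N\to\infty$, and the worst width over all depths is $N^{\Theta(N)}$. We also prove a lower bound for the minimising \emph{functions}, which holds whatever weights are used to write them down. It shows that the representer theorem in \citet[Corollary 19]{heeringa2025} fails as stated for every $L\geq2$.

\section{The ReLU Chain on Finite Data}
This section fixes the spaces and the networks. It then describes the unit balls, restricted to the data, by a recursion of convex sets.

\subsection{Neural cRKBS and path norms}
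Throughout, $\sigma(t)=\max\{t,0\}$ acts entrywise on vectors, $\one$ is the vector of ones, and $X\subseteq[-1,1]^d$.

\begin{definition}\label{def:chain}
Let $\B^0$ be $\R^d$ with the norm $\|\cdot\|_1$, where $v$ acts as the function $x\mapsto v\cdot x$. For $\ell\geq1$ let
\begin{equation}
\Omega^\ell=\{(g,b)\in\B^{\ell-1}\times\R : \|g\|_{\B^{\ell-1}}+|b|\leq1\}.
\end{equation}
The space $\B^\ell$ consists of the functions
\begin{equation}\label{eq:integral}
f(x)=\int_{\Omega^\ell}\sigma(g(x)+b)\,d\mu(g,b),\qquad x\in X,
\end{equation}
with $\mu$ a finite signed Radon measure, and $\|f\|_{\B^\ell}$ is the infimum of $|\mu|(\Omega^\ell)$ over all such $\mu$.
\end{definition}

This is the neural cRKBS of \citet{heeringa2025} with activation $\sigma$, parameter sets $\Omega^\ell$ and weighting functions equal to one. A \emph{network of depth $L$} is a choice of matrices $W^0,\dots,W^{L-1}$, a row vector $W^L$ and biases $b^1,\dots,b^L$. Its function and its \emph{path norm} are
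\begin{align}
F(x)&=W^L\sigma\big(b^L+W^{L-1}\sigma(\cdots\sigma(b^1+W^0x)\cdots)\big),\\
\pn{F}&=|W^L|\big(|b^L|+|W^{L-1}|(\cdots(|b^1|+|W^0|\one)\cdots)\big),
\end{align}
with absolute values taken entrywise. The hidden layers are numbered $1,\dots,L$ from the input, which we picture at the bottom. We write $\wid_k(F)$ for the number of neurons in the $k$th hidden layer from the output, that is, in layer $L+1-k$.

Since $\sigma\circ\sigma=\sigma$, an identity layer can be added above the last hidden layer without changing the function or the path norm. Rescaling each neuron by homogeneity and taking sums of point masses in \eqref{eq:integral} therefore gives
\begin{equation}\label{eq:embedding}
\|F\|_{\B^L}\leq\pn{F}\qquad\text{for every network $F$ of depth at most $L$.}
\end{equation}

\subsection{Restricting the chain to data}
Let $\aco A$ denote the set of finite sums $\sum_jc_ja_j$ with $a_j\in A$ and $\sum_j|c_j|\leq1$. For a finite set $S\subseteq X$ define subsets of $\R^S$ by
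\begin{equation}
K_0(S)=\{(v\cdot x+b)_{x\in S}:\|v\|_1+|b|\leq1\},\qquad K_\ell(S)=\aco\sigma(K_{\ell-1}(S)).
\end{equation}
They are compact, convex and symmetric, and they all contain $\one$.

\begin{lemma}\label{lem:restriction}
For $\ell\geq1$ we have $K_\ell(S)\subseteq K_{\ell+1}(S)$ and
\begin{equation}\label{eq:restriction}
K_\ell(S)=\{F|_S: F\text{ has depth }\ell,\ \pn{F}\leq1\}=\{f|_S:\|f\|_{\B^\ell}\leq1\}.
\end{equation}
\end{lemma}
\begin{proof}
If $z\in K_{\ell-1}(S)$, then $\sigma(z)=\sigma(\sigma(z))\in\sigma(K_\ell(S))$, which gives the inclusion. In \eqref{eq:restriction}, the first set lies in the second by induction on $\ell$, and the second lies in the third by \eqref{eq:embedding}.

We show by induction that the third set lies in the first. For $(g,b)\in\Omega^\ell$ we have $(g+b)|_S\in K_{\ell-1}(S)$. This is the definition when $\ell=1$, and otherwise it follows from the induction hypothesis and $\one\in K_{\ell-1}(S)$. The integrand of \eqref{eq:integral}, restricted to $S$, thus lies in $K_\ell(S)$, and so $f|_S\in|\mu|(\Omega^\ell)K_\ell(S)$. Taking the infimum over $\mu$ completes the proof, as $K_\ell(S)$ is closed.
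\end{proof}

From here on, $\B^L$ enters only through \eqref{eq:embedding} and Lemma~\ref{lem:restriction}. Our results therefore apply equally to the neural tree spaces of \citet{e2020}, and to the ReLU spaces of \citet{nakhleh2026} with $\ell^1$-normalised weights acting on $(x,1)$.

\section{Representer Theorem: every link removes a data point}
In this section we prove the upper bounds. We first keep the norm exactly, and then ask what it costs to share the weights.

\subsection{Keeping the norm}
The argument is an induction that removes one data point per layer. It ends at three points, where depth has no effect.

\begin{lemma}\label{lem:three}
If $|S|=3$, then $K_\ell(S)=K_1(S)$ for all $\ell\geq1$.
\end{lemma}
\begin{proof}
We drop $S$ from the notation. It is enough to show that $\sigma(K_1)\subseteq K_1$. Fix $z\in K_1$ and $\lambda\in\R^3$, and put $\beta=\lambda\cdot\sigma(z)$. By the separation theorem, it suffices to find $y\in K_1$ with $\lambda\cdot y\geq\beta$. We may assume that $\beta>0$. Up to a permutation of the coordinates there are three cases.

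If $\lambda\geq0$, write $z=\sum_jc_j\sigma(w^j)$ with $w^j\in K_0$ and $\sum_j|c_j|\leq1$. Then $y=\sum_j|c_j|\sigma(w^j)$ satisfies $y\geq\sigma(z)$.

If $\lambda_2,\lambda_3\leq0$, then $\beta>0$ forces $z_1>0$, and we can take $y=z$.

Finally, let $\lambda_1,\lambda_2>0>\lambda_3$. If $z_1,z_2\geq0$, we again take $y=z$. Otherwise we may assume that $z_2<0$. Then $z_1>0$ and $\beta=\lambda_1z_1-|\lambda_3|\sigma(z_3)$. For every $t\in[0,|\lambda_3|]$,
\begin{equation}
\beta\leq\lambda_1z_1-tz_3\leq\max_{w\in K_0}|\sigma(\lambda_1w_1)-\sigma(tw_3)|\leq\max_{w\in K_0}(\lambda_1w_1-tw_3),
\end{equation}
because $\sigma$ is homogeneous and $1$-Lipschitz and $K_0$ is symmetric. The function $\lambda_1w_1-tw_3$ is affine in each of $t$ and $w$, and both range over compact convex sets. The minimax theorem gives a single $w\in K_0$ with
\begin{equation}
\beta\leq\min_{0\leq t\leq|\lambda_3|}(\lambda_1w_1-tw_3)=\lambda_1w_1-|\lambda_3|\sigma(w_3)\leq\lambda\cdot\sigma(w).
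\end{equation}
We take $y=\sigma(w)$.
\end{proof}

We write $(n)_k=n(n-1)\cdots(n-k+1)$, with $(n)_0=1$.

\begin{theorem}[Norm-preserving representation]\label{thm:upper}
Let $S\subseteq X$ have $N\geq3$ points, let $L\geq1$ and put $D=\min\{L,N-2\}$. For every $f\in\B^L$ there is a network $F$ of depth $D$ such that
\begin{equation}
F|_S=f|_S,\qquad\pn{F}\leq\|f\|_{\B^L},\qquad\wid_k(F)\leq(N)_k\quad\text{for }k=1,\dots,D.
\end{equation}
In particular, $K_L(S)=K_{N-2}(S)$ for all $L\geq N-2$.
\end{theorem}
\begin{proof}
For $1\leq D\leq n-2$, call a network $U$ an \emph{$(n,D)$-unit} if it has depth $D$, path norm at most one, $\wid_k(U)\leq(n-1)_{k-1}$ for all $k$, and output weight $1$ on the single neuron of its last hidden layer. We prove by induction on $\ell\geq1$, simultaneously for all $S$ with $n=|S|\geq3$, that
\begin{equation}\label{eq:units}
K_\ell(S)\subseteq\aco\{U|_S:U\text{ is an }(n,D)\text{-unit}\},\qquad D=\min\{\ell,n-2\}.
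\end{equation}

We first note a consequence. In a combination $\sum_jc_jU_j|_S$ with more than $n$ non-zero coefficients, the vectors $U_j|_S$ are linearly dependent. We can then move the coefficients along a dependence, without increasing $\sum_j|c_j|$, until one of them vanishes. So $n$ units are enough. Placing them side by side and using $n\,(n-1)_{k-1}=(n)_k$, we see that \eqref{eq:units} implies
\begin{equation}\label{eq:consequence}
K_\ell(S)\subseteq\{F|_S:F\text{ has depth }D,\ \pn{F}\leq1,\ \wid_k(F)\leq(n)_k\text{ for all }k\}.
\end{equation}
By Lemma~\ref{lem:restriction} and scaling, this is the theorem.

For $\ell=1$, \eqref{eq:units} is the definition of $K_1(S)$. For $n=3$ it then follows from Lemma~\ref{lem:three}. Let $\ell\geq2$ and $n\geq4$, so that $D\geq2$. It suffices to show that every $a\in\sigma(K_{\ell-1}(S))$ belongs to the right-hand side of \eqref{eq:units}. Among all $z\in K_{\ell-1}(S)$ with $\sigma(z)=a$, choose one with the fewest negative entries.

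Suppose that $z$ has no negative entry. Then $a=z\in K_{\ell-1}(S)$, so by induction $a$ lies in the absolutely convex hull of the restrictions of $(n,D)$-units or of $(n,D-1)$-units. If $U$ is an $(n,D-1)$-unit, then $\sigma\circ U$ computes the same function. It is an $(n,D)$-unit, since $(n-1)_{k-2}\leq(n-1)_{k-1}$ for $2\leq k\leq D$. This settles the first case.

Suppose that $z(x)<0$ for some $x\in S$, and let $S'=S\setminus\{x\}$. Then $z|_{S'}\in K_{\ell-1}(S')$. By \eqref{eq:consequence} for $S'$ and $\ell-1$, there is a network $F$ of depth $\min\{\ell-1,n-3\}=D-1$ with $F=z$ on $S'$, with $\pn{F}\leq1$ and with $\wid_k(F)\leq(n-1)_k$. By Lemma~\ref{lem:restriction},
\begin{equation}
F|_S\in K_{D-1}(S)\subseteq K_{\ell-1}(S).
\end{equation}
If $F(x)\geq0$, the segment from $z$ to $F|_S$ contains a vector that equals $z$ on $S'$ and vanishes at $x$. This vector lies in $K_{\ell-1}(S)$, is mapped to $a$ by $\sigma$, and has fewer negative entries than $z$, which is impossible. Hence $F(x)<0$. The network $\sigma\circ F$ is then an $(n,D)$-unit whose restriction to $S$ is $a$.
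\end{proof}

When $X$ itself has $N$ points, the theorem and \eqref{eq:embedding} say that every $f\in\B^L$ \emph{is} such a network, with $\pn{F}=\|f\|_{\B^L}$, and that the chain is isometrically constant from $\B^{N-2}$ onwards. For general $X$ we obtain a representer theorem.

\begin{corollary}[Deep representer theorem for the ReLU chain]\label{cor:representer}
Let $S\subseteq X$ have $N\geq3$ points and let $E:\R^S\to\R$ be lower semi-continuous and bounded below. The problem
\begin{equation}\label{eq:problem}
\min_{f\in\B^L}E(f|_S)+\|f\|_{\B^L}
\end{equation}
is solved by a network $F$ of depth $\min\{L,N-2\}$ with $\wid_k(F)\leq(N)_k$ for all $k$ and $\pn{F}=\|F\|_{\B^L}$.
\end{corollary}
\begin{proof}
Let $\rho(y)=\inf\{t>0:y\in tK_L(S)\}$. By Lemma~\ref{lem:restriction}, $\rho(y)$ is the least norm of an $f\in\B^L$ with $f|_S=y$. Its sublevel sets are compact, so $E+\rho$ has a minimiser $y$. Theorem~\ref{thm:upper} gives a network $F$ of the stated size with $F|_S=y$ and $\pn{F}\leq\rho(y)$. Finally, $\rho(y)\leq\|F\|_{\B^L}\leq\pn{F}$.
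\end{proof}

\begin{remark}
The proofs of Lemma~\ref{lem:three} and of \eqref{eq:consequence} use only that the admissible first-layer parameters form a compact, convex and symmetric set, and they need no biases in the later layers. The same bounds thus hold with any norm on $(v,b)$ in the first layer, such as the Euclidean one.
\end{remark}

\subsection{Sharing the weights}
A shared layer of $N$ neurons cannot keep the norm exactly, even for $N=2$. For $X=\{-1,1\}$ we have $K_0(X)=[-1,1]^2$, and every later $K_\ell(X)$ is the hexagon $\aco[0,1]^2$. The norm formula in \citet[Theorem 18]{heeringa2025}, a weighted $\ell^1$ norm in a fixed basis, would make this ball a parallelogram. The next theorem shows that the loss is at most polynomial in $N$, whatever the depth, the dimension and the spacing of the data.

We use the following case of the plank theorem of \citet{ball1991}: given $n$ linear functionals $\phi_1,\dots,\phi_n$ of norm one on a finite-dimensional normed space, there is a $v$ in the unit ball with $|\phi_i(v)|\geq1/n$ for all $i$.

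\begin{theorem}[Weight sharing]\label{thm:shared}
Let $S\subseteq X$ have $N\geq2$ points. There are $W^0\in\R^{N\times d}$ and $b^1\in\R^N$ with the following property. For every $L\geq1$ and $f\in\B^L$ there is a row vector $W^1$ such that $F(x)=W^1\sigma(b^1+W^0x)$ satisfies $F|_S=f|_S$ and $\pn{F}\leq2N^3\|f\|_{\B^L}$.
\end{theorem}
\begin{proof}
Let $n=\binom N2$. The plank theorem gives $v$ with $\|v\|_1\leq1$ and $|v\cdot(x-x')|\geq\|x-x'\|_\infty/n$ for all $x,x'\in S$. Number the points so that the values $t_i=v\cdot x_i\in[-1,1]$ increase.

The inequalities $|y(x)|\leq1$ and $|y(x)-y(x')|\leq\|x-x'\|_\infty$ hold on $K_0(S)$ and are preserved by $\sigma$ and by $\aco$. So if $\|f\|_{\B^L}\leq1$, then $|f(x_1)|\leq1$ and the slopes $s_i=(f(x_{i+1})-f(x_i))/(t_{i+1}-t_i)$ satisfy $|s_i|\leq n$. With $s_0=0$, the linear spline
\begin{equation}
F(x)=f(x_1)\sigma(1)+\sum_{i=1}^{N-1}(s_i-s_{i-1})\,\sigma(v\cdot x-t_i)
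\end{equation}
agrees with $f$ on $S$ and has path norm at most $1+4n(N-1)\leq2N^3$. Its neurons do not depend on $f$ or $L$.
\end{proof}

Adding identity layers turns $F$ into a network of depth $L$ and width $N$ with shared inner weights. This is the form in the main theorem of \citet{heeringa2025}, now with a bound on the path norm.

\section{Lower Bounds: data can prescribe the architecture}
In this section we show that Theorem~\ref{thm:upper} is sharp, with $X$ the full cube. We first develop a way of choosing data so that all interpolants of minimal path norm obey given combinatorial rules. We then apply it to the depth and to the width.

\subsection{Calibrated networks}
Let the input coordinates be indexed by a finite set $G$. A \emph{path} $\Gamma$ starts at the output, descends one layer at a time, and ends either at an input coordinate $g(\Gamma)\in G$ or at a bias. Its weight $w(\Gamma)$ is the product of the parameters along it, so that $\pn{F}=\sum_\Gamma|w(\Gamma)|$. We only consider paths of non-zero weight, and we delete all neurons that lie on no such path. This changes neither the function nor the path norm.

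Let $h_\nu(x)$ be the input to $\sigma$ at the neuron $\nu$, and let $h_\out=F$. For an ordered pair of points $\pi=(x,x')$ put $\gamma_\pi=x-x'\in\R^G$ and
\begin{equation}
t_\pi(\nu)=\frac{\sigma(h_\nu(x))-\sigma(h_\nu(x'))}{h_\nu(x)-h_\nu(x')}\in[0,1],
\end{equation}
with $t_\pi(\nu)=1$ if the denominator vanishes. If the two values of $h_\nu$ differ, then $t_\pi(\nu)=1$ exactly when both are non-negative, and $t_\pi(\nu)=0$ exactly when both are non-positive. Induction over the layers gives, for every neuron and for the output,
\begin{equation}\label{eq:expansion}
h_\nu(x)-h_\nu(x')=\sum_\Gamma w(\Gamma)\,\gamma_\pi(g(\Gamma))\prod_{\nu'\in\Gamma,\ \nu'\text{ below }\nu}t_\pi(\nu'),
\end{equation}
where the sum runs over the path segments from $\nu$ down to an input coordinate. This is the chain rule for difference quotients, as used for instance by \citet{shrikumar2017}. We turn it into a dual certificate, in the manner familiar from $\ell^1$ minimisation.

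\begin{definition}\label{def:calibrated}
Let $\Pi$ be a finite set of ordered pairs of points in $\R^G$. A network is calibrated for $\Pi$ if every path $\Gamma$ ends at an input coordinate, has positive weight, and satisfies the following for all $\pi\in\Pi$:
\begin{enumerate}[(i)]
\item if $\gamma_\pi(g(\Gamma))>0$, then $t_\pi(\nu)=1$ for every neuron $\nu$ on $\Gamma$;
\item if $\gamma_\pi(g(\Gamma))<0$, then $t_\pi(\nu)=0$ for some neuron $\nu$ on $\Gamma$.
\end{enumerate}
A pair $\pi\in\Pi$ is positive if all entries of $\gamma_\pi$ are positive. A point is linear if it belongs to a positive pair.
\end{definition}

For a matrix $\Lambda$, we write $F\circ\Lambda$ for the network in which $W^0$ is replaced by $W^0\Lambda$.

\begin{lemma}[Certificate]\label{lem:certificate}
Let $S\subseteq\R^G$ be finite, let $\Pi\subseteq S\times S$ contain a positive pair, and let $F^*$ be calibrated for $\Pi$. There is a diagonal matrix $\Lambda$ with positive diagonal and $\Lambda S\subseteq(-1,1)^G$ such that the following holds. Among the networks of any depth that interpolate the data $(\Lambda x,F^*(x))_{x\in S}$, a network $F$ has minimal path norm if and only if $F\circ\Lambda$ is calibrated.
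\end{lemma}
\begin{proof}
By giving a positive pair a large coefficient, choose $\lambda_\pi>0$ such that $\sum_\pi\lambda_\pi\gamma_\pi$ has positive entries. Then
\begin{equation}\label{eq:kappa}
\kappa(g):=\sum_\pi\lambda_\pi\sigma(\gamma_\pi(g))>\sum_\pi\lambda_\pi\sigma(-\gamma_\pi(g))\qquad\text{for all }g\in G.
\end{equation}
Let $\Lambda$ have the diagonal entries $1/\kappa(g)$. Multiplying all $\lambda_\pi$ by a large constant ensures that $\Lambda S\subseteq(-1,1)^G$.

Let $F$ be any network and let $w$ denote the path weights of $F\circ\Lambda$. By \eqref{eq:expansion} and \eqref{eq:kappa},
\begin{equation}
\sum_{\pi=(x,x')}\lambda_\pi\big(F(\Lambda x)-F(\Lambda x')\big)
\leq\sum_\Gamma\sum_\pi\lambda_\pi\,\sigma\big(w(\Gamma)\gamma_\pi(g(\Gamma))\big)
\leq\sum_\Gamma|w(\Gamma)|\,\kappa(g(\Gamma))
\leq\pn{F},
\end{equation}
where $\Gamma$ runs over the paths that end at an input coordinate. The third inequality is an equality exactly when no path ends at a bias. The second is an equality exactly when all $w(\Gamma)$ are positive. Given this, the first is an equality exactly when (i) and (ii) of Definition~\ref{def:calibrated} hold. The left-hand side has the same value for all interpolants, and $F^*\circ\Lambda^{-1}$ attains equality throughout.
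\end{proof}

The set $S$ may contain points that occur in no pair, so a data set obtained in this way can be enlarged to any greater size.

To analyse calibrated networks, we regard path weights as masses, following \citet{barron2019}. For a neuron $\nu$, or for $\nu=\out$, let $\mu_\nu(g)$ be the sum of the absolute weights of the segments from $\nu$ down to $g$. The vector $\mu_\nu\in\R^G$ is non-negative, and for a neuron of a calibrated network it is non-zero. Above the first layer it is a combination, with positive coefficients, of the vectors $\mu_{\nu'}$ of the neurons that feed into $\nu$. In particular, its support can only shrink as we descend along a path. When all paths have positive weight, all segments from $\nu$ down to the input have the same sign, which we call $o_\nu$.

\begin{lemma}\label{lem:structure}
Let $F$ be calibrated for $\Pi$ and let $x$ be a linear point.
\begin{enumerate}[(i)]
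\item We have $F(x)=\mu_\out\cdot x$, and $h_\nu(x)=o_\nu\,\mu_\nu\cdot x\geq0$ for every neuron $\nu$.
\item Let $x$ be one of the two points of $\pi\in\Pi$. Every path $\Gamma$ with $\gamma_\pi(g(\Gamma))<0$ contains a neuron $\nu$ such that $\mu_\nu\cdot x=0$ and such that $\mu_\nu(g)=0$ whenever $\gamma_\pi(g)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $\pi'$ be a positive pair containing $x$. Then $t_{\pi'}=1$ at every neuron. By \eqref{eq:expansion}, the values of $h_\nu$ at the two points of $\pi'$ differ by $o_\nu\mu_\nu\cdot\gamma_{\pi'}\neq0$, so both are non-negative. Hence $\sigma$ acts as the identity at every neuron when the input is $x$. As all biases vanish, the formulas follow.

For (ii), take $\nu$ on $\Gamma$ with $t_\pi(\nu)=0$. Then $h_\nu(x)\leq0$, so $\mu_\nu\cdot x=0$ by (i). If $\mu_\nu(g)>0$ and $\gamma_\pi(g)>0$, some path through $\nu$ ends at $g$, and this would force $t_\pi(\nu)=1$.
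\end{proof}

In the constructions below, a \emph{relay} is a neuron in a chain $\sigma(\cdots\sigma(\pm x(g))\cdots)$, which carries the value $\sigma(\pm x(g))$ up to the layer where it is needed.

\subsection{The depth is optimal}
We use one positive pair, and one further point for each layer.

\begin{theorem}[Depth]\label{thm:depth}
Let $N\geq4$ and $L=N-2$. There are $N$ data points in $[-1,1]^L\times\R$ for which the least norm of an interpolant is strictly smaller in $\B^L$ than in $\B^{L-1}$.
\end{theorem}
\begin{proof}
Let $G=\{1,\dots,L\}$ and $s_\ell=(-1)^{\ell+1}$. Define $u\in\R^G$ by $u(1)=1$ and $u(\ell)=3s_\ell$ for $\ell\geq2$. Let $\gamma_\ell\in\R^G$ equal $-\frac12$ on $\{1,\dots,\ell\}$ and $\frac12$ elsewhere. Put
\begin{equation}
z^\pm=\tfrac12(u\pm\one),\qquad z_\ell=\tfrac12(u-s_\ell\one)\in\{z^+,z^-\},\qquad r_\ell=z_\ell+s_\ell\gamma_\ell,
\end{equation}
and $S=\{z^+,z^-,r_1,\dots,r_L\}$. Let $\Pi$ consist of the positive pair $(z^+,z^-)$ and the pairs $\pi_\ell$ formed by $r_\ell$ and $z_\ell$, ordered so that $\gamma_{\pi_\ell}=\gamma_\ell$.

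\emph{A calibrated network.} Besides relays, take one neuron $\nu_\ell$ in each layer, with
\begin{equation}
h_{\nu_1}(x)=x(1),\qquad h_{\nu_\ell}(x)=\tfrac12\sigma(s_\ell x(\ell))-\tfrac12\sigma(h_{\nu_{\ell-1}}(x)),\qquad F^*=s_L\sigma(h_{\nu_L}).
\end{equation}
All paths have positive weight, and $o_{\nu_\ell}=s_\ell$. At $(z^+,z^-)$ the relays take the values $(2,1)$ or $(1,2)$. By induction, $h_{\nu_\ell}$ takes the values $(1,0)$ for odd $\ell$ and $(0,1)$ for even $\ell$. So the condition for the positive pair holds, and $F^*(z^+)\neq F^*(z^-)$.

Now consider $\pi_\ell$. Every $h_\nu$ is $1$-Lipschitz for $\|\cdot\|_\infty$, so $t_{\pi_\ell}(\nu)=1$ whenever $h_\nu(z_\ell)\geq1$. The remaining neurons are the $\nu_k$ with $s_k=s_\ell$. For them $h_{\nu_k}(z_\ell)=0$, and \eqref{eq:expansion} writes $h_{\nu_k}(r_\ell)$ as a sum of terms $|w(\Gamma)|\gamma_\ell(g(\Gamma))\prod t_{\pi_\ell}$. For $k=\ell$ all terms are non-positive and the term for the coordinate $\ell$ is negative, so $t_{\pi_\ell}(\nu_\ell)=0$. For $k>\ell$ the terms through $\nu_\ell$ vanish and the others are non-negative, so $t_{\pi_\ell}(\nu_k)=1$. Paths to a coordinate $g\leq\ell$ contain $\nu_\ell$, and paths to $g>\ell$ contain only relays and neurons $\nu_k$ with $k>\ell$. Thus $F^*$ is calibrated.

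\emph{Every calibrated network with at least one path has depth at least $L$.} Unfold the network into a tree by giving each neuron its own copy of everything below it. The leaves are labelled by input coordinates. Put $\bar u(\nu)=\mu_\nu\cdot u/\mu_\nu\cdot\one$ for a neuron, and $\bar u=u(g)$ for a leaf with label $g$. At each neuron, $\bar u$ is an average, with positive coefficients, of its values at the children.

Say that a neuron has \emph{type $\ell$} if $\bar u(\nu)=s_\ell$ and all leaves below it have labels at most $\ell$. Lemma~\ref{lem:structure}(ii) for $\pi_\ell$ says that every leaf with label at most $\ell$ lies below a neuron of type $\ell$. Call a neuron an \emph{$\ell$-top} if it has type $\ell$ and no neuron above it does. We prove two statements.
\begin{itemize}
\item[$(A_\ell)$] For $\ell<L$, every $\ell$-top lies strictly below a neuron of type $\ell+1$.
\item[$(B_\ell)$] For $\ell>1$, every $\ell$-top lies strictly above an $(\ell-1)$-top.
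\end{itemize}
At and below a $1$-top we have $\bar u=1\neq s_2$. The neurons of type $2$ above its leaves therefore lie strictly above it, which proves $(A_1)$.

Assume $(A_{\ell-1})$ and let $\nu$ be an $\ell$-top. By $(A_{\ell-1})$, no $(\ell-1)$-top lies at or above $\nu$. So each leaf below $\nu$ either has label $\ell$ or lies below an $(\ell-1)$-top that is strictly below $\nu$. The quantity $s_\ell\bar u$ equals $3$ at leaves with label $\ell$, equals $-1$ at $(\ell-1)$-tops, and equals $1$ at $\nu$. Hence both alternatives occur, which proves $(B_\ell)$.

Fix a leaf with label $\ell$ below $\nu$, and let $\nu'$ be a neuron between this leaf and $\nu$, possibly $\nu$ itself. No neuron at or above $\nu'$ has type $\ell-1$. So $s_\ell\bar u(\nu')$ is again an average of the values $3$ and $-1$, with a positive coefficient on $3$. Thus $s_\ell\bar u(\nu')>-1$, and $\nu'$ does not have type $\ell+1$. If $\ell<L$, the leaf lies below a neuron of type $\ell+1$, and this neuron must be strictly above $\nu$. This proves $(A_\ell)$.

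Since there is a leaf, there is an $L$-top. By $(B_L),\dots,(B_2)$, some path contains $L$ different neurons.

\emph{Conclusion.} Take the data from Lemma~\ref{lem:certificate}. The minimal path norm over all depths is attained at depth $L$ and not at depth $L-1$. By Lemma~\ref{lem:restriction}, the least norm of an interpolant in $\B^\ell$ is the least path norm of an interpolant of depth $\ell$, and it is attained. The theorem follows.
\end{proof}

\subsection{From averaging schemes to data}
For the width, we separate the network from the combinatorics. The next definition describes repeated averaging of probability vectors under linear constraints whose thresholds depend on the layer.

\begin{definition}\label{def:scheme}
A scheme of length $L$ consists of finite sets $I,J,T$, vectors $A_j\in\R^I$ and thresholds $\theta_{j,\ell}\in\R$ for $j\in J$ and $1\leq\ell\leq L+1$, and tests $(I_\alpha,J_\alpha)$ with $I_\alpha\subseteq I$ and $J_\alpha\subseteq J$ for $\alpha\in T$.

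A solution is a finite directed graph with layers $1,\dots,L+1$, in which edges descend by one layer, layer $L+1$ consists of a root, and every node can be reached from the root. Each node $\nu$ has a probability vector $P_\nu$ on $I$ as its state. Above layer $1$, each state is a convex combination, with positive coefficients, of the states of the children. Moreover:
\begin{itemize}
\item[(S1)] $A_j\cdot P_\nu\geq\theta_{j,\ell}$ for every $j\in J$ and every node $\nu$ in layer $\ell$.
\item[(S2)] For every $\alpha\in T$ and every descending sequence of nodes $\nu_L,\dots,\nu_1$ with $P_{\nu_1}(I_\alpha)>0$, there is an $\ell\leq L$ such that $A_j\cdot P_{\nu_\ell}=\theta_{j,\ell}$ for all $j\in J_\alpha$.
\end{itemize}
\end{definition}

A node may have several parents, just as a neuron may be shared. The point of the following lemma is that each constraint costs only one data point, although it acts in all $L$ layers.

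\begin{lemma}[Simulation]\label{lem:simulation}
Suppose that a scheme of length $L$ has a solution. Then there are a set $G\supseteq I$ with $|G|=|I|+L+1$, a set $S\subseteq\R^G$ with $|S|\leq|J|+2|T|+2L+2$, a point $\bar x\in S$, a set $\Pi\subseteq S\times S$ containing a positive pair, and a calibrated network $F^*$ of depth $L$, such that every calibrated network $F$ of depth $L$ with $F|_S=F^*|_S$ has the following properties.
\begin{enumerate}[(i)]
\item There is a solution of the scheme whose nodes in each layer $\ell\leq L$ are distinct neurons in layer $\ell$ of $F$.
\item If all states in layer $1$ of this solution are point masses, then $F(\bar x+v)=\sum_{i\in I}P_{\mathrm{root}}(i)\sigma(v(i))$ for all $v\in\R^G$ supported on $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The points.} Let $G=I\cup\{c_0,c_1,\dots,c_L\}$. The new coordinates will count the layers. Let $\bar x$ equal $-1$ at $c_0$ and $1$ elsewhere, and let $x^+=\bar x+\one$. We identify linear functionals on $\R^G$ with vectors. With $a(\mu)=\sum_{i\in I}\mu(i)$ and $\theta_{j,0}=0$, let $Q$ consist of the zero functional and
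\begin{equation}
\begin{aligned}
p_k(\mu)&=a(\mu)-\mu(c_k),&&1\leq k\leq L,\\
q_j(\mu)&=A_j\cdot\mu|_I-\sum_{k=1}^L(\theta_{j,k}-\theta_{j,k-1})\mu(c_k),&&j\in J,\\
r_\alpha(\mu)&=\sum_{j\in J_\alpha}q_j(\mu),&&\alpha\in T.
\end{aligned}
\end{equation}
For $1\leq\ell\leq L$ put $G_\ell=I\cup\{c_1,\dots,c_\ell\}$, and let $\gamma_\ell$ equal $-1$ on $G_\ell$, $0$ at $c_0$, and $1$ elsewhere. Write $x[q]=\bar x+\eta q$, where $\eta>0$ is so small that $\eta\|q\|_\infty<1$ for each of the finitely many $q$ used below. All these $q$ vanish at $c_0$. Let $\Pi$ consist of
\begin{equation}\label{eq:pairs}
(x^+,x[q])\ \text{ for }q\in Q,\qquad(x[\gamma_\ell],\bar x)\ \text{ for }1\leq\ell\leq L,\qquad(x[r_\alpha-\one_{I_\alpha}],x[r_\alpha])\ \text{ for }\alpha\in T,
\end{equation}
and let $S$ be the set of points that occur. It has at most $|J|+2|T|+2L+2$ elements. The pairs of the first kind are positive, so $x^+$ and all $x[q]$ with $q\in Q$ are linear. This includes $\bar x$.

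\emph{The network $F^*$.} Take a solution, with states $P^*_\nu$ and convex coefficients $\lambda_{\nu\nu'}$. Besides relays, $F^*$ has a \emph{main} neuron for each node in layers $1,\dots,L$, given by
\begin{equation}
h_\nu(x)=\begin{cases}
P^*_\nu\cdot x|_I+x(c_1)+2x(c_0)&\text{in layer }1,\\
\sum_{\nu'}\lambda_{\nu\nu'}\sigma(h_{\nu'}(x))+\sigma(x(c_\ell))-\sigma(-x(c_0))&\text{in layer }\ell\geq2.
\end{cases}
\end{equation}
The output weights are the coefficients of the root. All paths have positive weight, and main neurons have $o_\nu=1$. For a main neuron in layer $\ell$, the vector $\mu_\nu$ equals $P^*_\nu$ on $I$, $1$ at $c_1,\dots,c_\ell$, $\ell+1$ at $c_0$, and $0$ elsewhere. Hence $\mu_\nu\cdot\bar x=0$, and (S1) gives $q(\mu_\nu)\geq0$ for all $q\in Q$.

The inputs of the relays are non-negative on all of $S$, so $t_\pi=1$ at every relay for every $\pi\in\Pi$. By induction over the layers, main neurons satisfy $h_\nu(x^+)=\mu_\nu\cdot x^+>0$ and $h_\nu(x[q])=\eta q(\mu_\nu)\geq0$ for $q\in Q$. This verifies the pairs of the first kind.

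Let $\pi=(x[\gamma_\ell],\bar x)$. Every main neuron has $h_\nu(\bar x)=0$. In layer $\ell$, all terms of \eqref{eq:expansion} are non-positive and the term for $c_\ell$ is negative, so $t_\pi(\nu)=0$. Every path to $G_\ell$ contains such a neuron. At the main neurons above layer $\ell$ all terms are therefore non-negative, and $t_\pi(\nu)=1$. These are the only main neurons on paths to $c_{\ell+1},\dots,c_L$. This verifies the pairs of the second kind.

Let $\pi$ be the pair of a test $\alpha$, so that $\gamma_\pi=-\eta\one_{I_\alpha}$, and let $\Gamma$ end in $I_\alpha$. By (S2), some main neuron $\nu$ on $\Gamma$ has $h_\nu(x[r_\alpha])=0$. All terms of \eqref{eq:expansion} for $\nu$ are non-positive. Either $t_\pi$ vanishes at a neuron of $\Gamma$ below $\nu$, or the term coming from $\Gamma$ is negative and $t_\pi(\nu)=0$. Thus $F^*$ is calibrated.

\emph{The layers of $F$.} From now on $\mu_\nu$ refers to $F$. By Lemma~\ref{lem:structure}(i), $x^+$ and all $q\in Q$ take the same value on $\mu_\out$ as on the corresponding vector of $F^*$. The functionals $p_k$ give $\mu_\out(c_k)=a(\mu_\out)$, and $x^+$ gives $a(\mu_\out)+\sum_{k\geq1}\mu_\out(c_k)=L+1$. Using the $q_j$ as well, we get
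\begin{equation}\label{eq:root}
a(\mu_\out)=\mu_\out(c_1)=\dots=\mu_\out(c_L)=1,\qquad A_j\cdot\mu_\out|_I=A_j\cdot P^*_{\mathrm{root}}\geq\theta_{j,L+1}.
\end{equation}

Say that a neuron has \emph{type $\ell$} if $\mu_\nu\cdot\bar x=0$ and $\mu_\nu(c_k)=0$ for all $k>\ell$. Then $\mu_\nu$ is not supported on $c_0$ alone, so $\mu_\nu\cdot x^+>0$. Lemma~\ref{lem:structure}(i) now gives
\begin{equation}\label{eq:type}
o_\nu=1\qquad\text{and}\qquad q(\mu_\nu)\geq0\quad\text{for all }q\in Q.
\end{equation}
By Lemma~\ref{lem:structure}(ii), every path to $G_\ell$ contains a neuron of type $\ell$. Group these paths by their highest neuron $\nu$ of type $\ell$. This gives $\mu_\out=\sum_\nu\omega_\nu\mu_\nu$ on $G_\ell$, where $\omega_\nu>0$ is the total absolute weight of the segments from the output to $\nu$ that meet no other neuron of type $\ell$. For $k\leq\ell$, the functional $p_k$ depends only on the coordinates in $G_\ell$. It vanishes on $\mu_\out$ and is non-negative on each $\mu_\nu$, so it vanishes on each $\mu_\nu$. Hence every path to $I$ contains, for each $\ell$, a neuron with
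\begin{equation}\label{eq:exact}
\mu_\nu\cdot\bar x=0,\qquad\mu_\nu(c_1)=\dots=\mu_\nu(c_\ell)=a(\mu_\nu)>0,\qquad\mu_\nu(c_k)=0\quad\text{for }k>\ell.
\end{equation}
Different values of $\ell$ require different neurons, and supports shrink as we descend. Since the path has exactly $L$ neurons, its neuron in layer $\ell$ satisfies \eqref{eq:exact}.

\emph{Proof of (i).} Take as nodes the output and the neurons with $a(\mu_\nu)>0$, joined by the non-zero weights, and put $P_\nu=\mu_\nu|_I/a(\mu_\nu)$. These neurons are the ones on paths to $I$. Each state above layer $1$ is a convex combination, with positive coefficients, of the states of its children. For a node in layer $\ell\leq L$, \eqref{eq:exact} gives
\begin{equation}
q_j(\mu_\nu)=a(\mu_\nu)\,(A_j\cdot P_\nu-\theta_{j,\ell}).
\end{equation}
So (S1) follows from \eqref{eq:type} and \eqref{eq:root}. A sequence as in (S2) extends to a path that ends in $I_\alpha$. By Lemma~\ref{lem:structure}(ii), it contains a neuron with $\mu_\nu\cdot x[r_\alpha]=0$, that is, with $r_\alpha(\mu_\nu)=0$. This is a sum of the non-negative numbers $q_j(\mu_\nu)$ over $j\in J_\alpha$, so they all vanish. This proves (S2).

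\emph{Proof of (ii).} Neurons that are not nodes do not depend on the coordinates in $I$. At every node, including the output, we have $h_\nu(\bar x)=0$ and $o_\nu=1$. In particular, the weights between nodes are positive. In layer $1$ we get $h_\nu(\bar x+v)=\mu_\nu\cdot v$, and since $P_\nu$ is a point mass, $\sigma(h_\nu(\bar x+v))=\mu_\nu\cdot\sigma(v)$. By induction, $h_\nu(\bar x+v)=\mu_\nu\cdot\sigma(v)\geq0$ at all higher nodes. At the output this is the claim, as $a(\mu_\out)=1$.
\end{proof}

\subsection{The width is optimal}
We now construct a scheme with little more than $m$ constraints in which every solution branches about $m$ times in each layer. The tests force a node to remember one coloured edge for its own layer and for each layer above it. The other constraints force its children to use all the remaining colours.

\begin{lemma}\label{lem:scheme}
Let $m>L\geq1$. There are two solvable schemes of length $L$, each with
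\begin{equation}\label{eq:count}
|J|+2|T|\leq m+10\sqrt{2Lm}+21L,
\end{equation}
in which every solution has at least $(m)_k$ different states in layer $L+1-k$, for $k=1,\dots,L$. The first has $|I|=2L^2m$. The second has $|I|=(2Lm)^L$, and in each of its solutions all states in layer $1$ are point masses.
\end{lemma}
\begin{proof}
\emph{The schemes.} Let $s=\lceil\sqrt{m/(2L)}\rceil$. The complete bipartite graph with $2Ls$ vertices on each side splits into $2Ls$ perfect matchings, and hence into $2Ls^2\geq m$ matchings of $2L$ edges each. Keep $m$ of them, call them the \emph{colours} $\cE_1,\dots,\cE_m$, and let $\cE$ be their union. Let $T$ be the vertex set, so that $|T|=4Ls\leq2\sqrt{2Lm}+4L$.

In the first scheme, $I=\{1,\dots,L\}\times\cE$ and we put $R(k,e)=L\,P(k,e)$. In the second, $I=\cE^L$ and $R(k,e)$ is the probability under $P$ that the $k$th entry is $e$. In both cases a state $P$ determines linearly a non-negative matrix $R$ of total mass $L$. For a vertex $\alpha$, let $R(k,\alpha)=\sum_{e\ni\alpha}R(k,e)$. We fix numbers $1\geq\varepsilon_1>\dots>\varepsilon_{L+1}>0$ below, and we put
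\begin{equation}
\tau_\ell=\frac{\ell-1}{m-L+\ell-1},\qquad\text{so that}\qquad0=\tau_1<\dots<\tau_{L+1}<1.
\end{equation}
The constraints in layer $\ell$ are
\begin{align}
\sum_{e\in\cE}R(k,e)&\geq1&&\text{for }1\leq k\leq L,\label{eq:rows}\\
\sum_{k=1}^L\varepsilon_k^p\,R(k,\alpha)&\leq\varepsilon_\ell^p&&\text{for }\alpha\in T,\ p\in\{0,1,2\},\label{eq:moments}\\
\sum_{k=1}^L\sum_{e\in\cE_j}R(k,e)&\geq\tau_\ell&&\text{for }1\leq j\leq m.\label{eq:colours}
\end{align}
Only the right-hand sides depend on $\ell$, as Definition~\ref{def:scheme} requires. For the test of a vertex $\alpha$, let $J_\alpha$ be its three constraints \eqref{eq:moments}, and let $I_\alpha$ be the set of elements of $I$ that involve an edge at $\alpha$. Thus $P(I_\alpha)>0$ exactly when $\sum_kR(k,\alpha)>0$. We have $|J|+2|T|=L+m+5|T|$, which gives \eqref{eq:count}.

\emph{A solution exists.} Choose edges $e_L,e_{L-1},\dots,e_1$ at random, in this order. At each step, pick an unused colour uniformly, and then pick uniformly an edge of that colour which is disjoint from the earlier edges. The earlier edges cover at most $2L-2$ vertices, and each colour is a matching of $2L$ edges. So such an edge exists, and there is even one that avoids any one further vertex. Let $\delta\in(0,1)$ be the least probability of a possible sequence, and choose all $\varepsilon_\ell$ in $[\sqrt{1-\delta},1]$.

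The nodes in layer $\ell$ are the possible sequences $(e_\ell,\dots,e_L)$, with the empty sequence as the root, and the children of a node are its extensions. In the second scheme, the state is the conditional law of the whole sequence. In the first, it is the state with the same matrix $R$. The states average as required, and \eqref{eq:rows} holds. In \eqref{eq:colours}, a used colour has mass $1$, and by symmetry each of the $m-L+\ell-1$ unused colours has mass $\tau_\ell$.

If $\alpha\in e_k$ for some $k\geq\ell$, the left-hand side of \eqref{eq:moments} is $\varepsilon_k^p\leq\varepsilon_\ell^p$, with equality for $k=\ell$. Otherwise some continuation avoids $\alpha$, and the left-hand side is at most $1-\delta\leq\varepsilon_\ell^p$. This proves (S1). A node $(e_1,\dots,e_L)$ gives mass to $I_\alpha$ only if $\alpha\in e_\ell$ for some $\ell$, and then its ancestor in layer $\ell$ has the equalities required by (S2).

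\emph{Every solution remembers its edges.} Consider any solution. Since $R$ has total mass $L$, \eqref{eq:rows} makes every row of every $R_\nu$ a probability vector. Fix a descending sequence $\nu_L,\dots,\nu_1$. The numbers $\sum_kR_{\nu_1}(k,\alpha)$, for $\alpha\in T$, add up to $2L$, and each is at most $1$ by \eqref{eq:moments} with $p=0$. So at least $2L$ vertices $\alpha$ have $P_{\nu_1}(I_\alpha)>0$. For each of them, (S2) gives a layer $\ell\leq L$ in which all three constraints \eqref{eq:moments} are equalities. Then
\begin{equation}
\sum_kR_{\nu_\ell}(k,\alpha)=1\qquad\text{and}\qquad\sum_k(\varepsilon_k-\varepsilon_\ell)^2R_{\nu_\ell}(k,\alpha)=0,
\end{equation}
so $R_{\nu_\ell}(\ell,\alpha)=1$. In other words, $\alpha$ lies on every edge in the support of row $\ell$ of $R_{\nu_\ell}$. For a given $\ell$ this holds for at most two vertices. There are $L$ layers and at least $2L$ vertices, so it holds for exactly two vertices in each layer. Two vertices lie on at most one common edge, and hence row $\ell$ of $R_{\nu_\ell}$ is a point mass.

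If a row is a point mass at some node, then it is the same point mass at all descendants. Every node below the root lies on a sequence as above. So at each node in layer $\ell$, the rows $\ell,\dots,L$ are point masses at edges $(e_\ell,\dots,e_L)$. We call this sequence the \emph{label} of the node. It is determined by the state, and the label of a child extends that of its parent. In the second scheme, a state in layer $1$ is the point mass at its label.

\emph{Every solution branches.} At a node in layer $\ell$, at least $m-L+\ell-1$ colours are absent from the label. Their total mass is at most $\ell-1$, since it comes from the first $\ell-1$ rows. By \eqref{eq:colours}, each of them has mass exactly $\tau_\ell$.

Let $\ell\geq2$ and let $j$ be one of these colours. If $j$ were absent from the labels of all children, it would have mass $\tau_{\ell-1}$ at every child. It would then have mass $\tau_{\ell-1}<\tau_\ell$ at the node itself, which is false. So some child extends the label by an edge of colour $j$. Each label in layer $\ell$ therefore has at least $m-L+\ell-1$ extensions in layer $\ell-1$. Starting from the root, we find at least $(m)_k$ labels in layer $L+1-k$.
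\end{proof}

The first scheme bounds every layer of an optimal network, in an input dimension that is polynomial in $N$ and $L$. The second gives a bound that depends only on the function and not on its weights.

\begin{theorem}[Width]\label{thm:width}
Let $L\geq1$ and $N>256L$, and put $M=N-16\sqrt{LN}$.
\begin{enumerate}[(i)]
\item For some $d\leq2L^2N$ there are $N$ data points in $[-1,1]^d\times\R$ such that every interpolating network $F$ of depth $L$ with minimal path norm has $\wid_k(F)\geq M^k$ for all $k=1,\dots,L$.
\item For some $d$ there are $N$ data points in $X\times\R$, with $X=[-1,1]^d$, such that the following holds. If an interpolant of minimal norm in $\B^L$ has the form $f(x)=\Phi(Wx)$ on $X$, for a matrix $W$ and an arbitrary function $\Phi$, then $W$ has at least $M^L$ rows. In particular, every network that computes such an $f$ has at least $M^L$ neurons in its first layer.
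\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=\lceil M\rceil+L$, so that $L<m<N$ and $(m)_k\geq M^k$ for $k\leq L$. Apply Lemma~\ref{lem:simulation} to either scheme of Lemma~\ref{lem:scheme}. Since $L<\sqrt{LN}/16$,
\begin{equation}
|S|\leq m+10\sqrt{2Lm}+23L+2\leq M+10\sqrt{2LN}+27L\leq M+\big(10\sqrt2+\tfrac{27}{16}\big)\sqrt{LN}\leq N.
\end{equation}
Add arbitrary points to $S$ until it has $N$ elements, and take $\Lambda$ and the data from Lemma~\ref{lem:certificate}. The network $F^*$ has depth $L$. So if $F$ has minimal path norm among the interpolants of depth $L$, it is minimal over all depths, and Lemma~\ref{lem:simulation} applies to $F\circ\Lambda$.

For (i), use the first scheme. Then $d=2L^2m+L+1\leq2L^2N$, and Lemmas~\ref{lem:simulation}(i) and~\ref{lem:scheme} give $\wid_k(F)\geq(m)_k$.

For (ii), use the second scheme. Let $f$ be an interpolant of minimal norm and put $\tilde f(v)=f(\Lambda(\bar x+v))$. Since $\Lambda\bar x$ is interior to $X$, this is defined for $\|v\|_\infty\leq\zeta$, for some $\zeta>0$. Let
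\begin{equation}
I_f=\{i\in I:\tilde f(\zeta\one_{\{i\}})>0\}.
\end{equation}
Fix any $v$ supported on $I_f$ with $\|v\|_\infty\leq\zeta$. By Lemma~\ref{lem:restriction}, there is a network $F$ of depth $L$ with $\pn{F}\leq\|f\|_{\B^L}$ that agrees with $f$ on the data, at $\Lambda(\bar x\pm v)$, and at $\Lambda(\bar x+\zeta\one_{\{i\}})$ for all $i\in I$. By \eqref{eq:embedding}, it has minimal path norm.

Lemma~\ref{lem:simulation}(ii) now shows that $I_f$ is the support of the root state of the solution given by $F\circ\Lambda$. This state is a combination, with positive coefficients, of at least $(m)_L$ different point masses. Hence $|I_f|\geq M^L$. The same lemma gives
\begin{equation}\label{eq:kink}
\tilde f(v)+\tilde f(-v)-2\tilde f(0)=\sum_{i\in I_f}P_{\mathrm{root}}(i)\,|v(i)|>0\qquad\text{if }v\neq0.
\end{equation}
If $W$ had fewer than $|I_f|$ rows, we could choose such a $v\neq0$ with $W\Lambda v=0$. Then $\tilde f(\pm v)=\tilde f(0)$, which contradicts \eqref{eq:kink}.
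\end{proof}

\begin{corollary}[Optimal width]\label{cor:width}
Let $n(N,L)$ be the least number with the following property: for any $N$ distinct points in a cube $X=[-1,1]^d$ of any dimension and any target values, some interpolant of minimal norm in $\B^L$ is a network with at most $n(N,L)$ neurons per layer. Then, as $N\to\infty$,
\begin{equation}
n(N,L)=(1-o(1))N^L\quad\text{for each fixed }L,\qquad\text{and}\qquad\sup_Ln(N,L)=N^{\Theta(N)}.
\end{equation}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives $n(N,L)\leq(N)_{\min\{L,N-2\}}\leq\min\{N^L,N!/2\}$. Theorem~\ref{thm:width}(ii) gives $n(N,L)\geq(N-16\sqrt{LN})^L$ for $N>256L$. For $L=\lfloor N/1024\rfloor$ this is at least $(N/2)^L$.
\end{proof}

\begin{remark}
The lower bounds also hold for the regularised problem \eqref{eq:problem}. Let $y$ be the vector of target values and let $\rho$ be as in the proof of Corollary~\ref{cor:representer}. It is a norm on the span of $K_L(S)$, so there is a $C$ with $\rho(u)<C\|u\|_1$ for all $u\neq0$ in that span. Take the convex and coercive loss $E(u)=C\|u-y\|_1$. For $u\neq y$ we have $E(u)+\rho(u)>\rho(y)$, so the solutions of \eqref{eq:problem} are exactly the interpolants of minimal norm.
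\end{remark}

\section{Discussion}
Our results separate two statements about a network that represents $f\in\B^L$ on $N$ points. The first is that it has the right values. For this, $N$ shared neurons per layer are enough, as \citet{heeringa2025} showed, and Theorem~\ref{thm:shared} adds that the norm need grow by no more than a factor $2N^3$. The second is that it also has minimal norm as a function on $X$, which is what \citet[Corollary 19]{heeringa2025} asserts. By Theorem~\ref{thm:width}(ii) and the remark above, this fails for every $L\geq2$ once $N$ is large. The step that does not carry over is the restriction of $X$ to the data: rewriting an inner function in a shared basis changes it away from the data, and can move it out of the parameter set $\Omega^\ell$.

For the ReLU, the question of \citet{nakhleh2026} has a different answer in two regimes. At fixed depth, their bound $N^k$ cannot be lowered by any constant factor. At fixed sample size it is far from optimal, because the chain becomes constant after $N-2$ layers and no width exceeds $N!/2$.

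Theorem~\ref{thm:width} also separates the path norm from weight decay. With weight decay, $N(N+1)$ neurons per layer always suffice \citep{jacot2022}. With the path norm, part (i) rules out any bound that is polynomial in $N$, $L$ and $d$ together.

The results have limits. They concern the ReLU, whose identity $\sigma\circ\sigma=\sigma$ and flat half-line are both used in Theorem~\ref{thm:upper}. The lower bounds use the $\ell^1$ norm in the first layer, specially constructed data in growing dimension, and exact minimisers. The lower bound on the width is proved for $L<N/256$ only.

\section{Summary and outlook}
We have determined the size of norm-preserving representations in the ReLU chain. The worst-case depth is exactly $N-2$. At fixed depth the worst-case width of the $k$th layer from the output is $(1-o(1))N^k$, and over all depths the worst-case width is $N^{\Theta(N)}$. Three questions remain.

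The first concerns \textit{approximate minimisers}. The exact norm can require about $N^L$ neurons, while a loss of a factor $2N^3$ brings this down to $N$. We do not know whether a constant loss allows a width that is polynomial in $N$ and $L$.

The second concerns \textit{other activations and geometries}. Our induction does not apply to the leaky ReLU or to smooth activation functions, and we do not know whether their chains become constant on finite data. The lower bounds are also open for a Euclidean first layer and for a fixed input dimension.

The third concerns \textit{typical data}. Lemma~\ref{lem:simulation} shows that a data set can impose a detailed structure on every optimal network. It would be useful to know how deep and how wide the minimisers are when the data are drawn at random.

\begin{thebibliography}{99}

\bibitem[Bach(2017)]{bach2017}
F.~Bach.
\newblock Breaking the curse of dimensionality with convex neural networks.
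\newblock \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Ball(1991)]{ball1991}
K.~Ball.
\newblock The plank problem for symmetric bodies.
\newblock \emph{Inventiones Mathematicae}, 104:535--543, 1991.

\bibitem[Barron and Klusowski(2019)]{barron2019}
A.~R. Barron and J.~M. Klusowski.
\newblock Complexity, statistical risk, and metric entropy of deep nets using total path variation.
\newblock arXiv:1902.00800, 2019.

\bibitem[Bartolucci et~al.(2023)]{bartolucci2023}
F.~Bartolucci, E.~De~Vito, L.~Rosasco, and S.~Vigogna.
\newblock Understanding neural networks with reproducing kernel Banach spaces.
\newblock \emph{Applied and Computational Harmonic Analysis}, 62, 2023.

\bibitem[Bartolucci et~al.(2024)]{bartolucci2024}
F.~Bartolucci, E.~De~Vito, L.~Rosasco, and S.~Vigogna.
\newblock Neural reproducing kernel Banach spaces and representer theorems for deep networks.
\newblock arXiv:2403.08750, 2024.

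\bibitem[Boyer et~al.(2019)]{boyer2019}
C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay, and P.~Weiss.
\newblock On representer theorems and convex regularization.
\newblock \emph{SIAM Journal on Optimization}, 29, 2019.

\bibitem[Bredies and Carioni(2020)]{bredies2020}
K.~Bredies and M.~Carioni.
\newblock Sparsity of solutions for variational inverse problems with finite-dimensional data.
\newblock \emph{Calculus of Variations and Partial Differential Equations}, 59, 2020.

\bibitem[E and Wojtowytsch(2020)]{e2020}
W.~E and S.~Wojtowytsch.
\newblock On the Banach spaces associated with multi-layer ReLU networks: Function representation, approximation theory and gradient descent dynamics.
\newblock arXiv:2007.15623, 2020.

\bibitem[Heeringa et~al.(2025)]{heeringa2025}
T.~J. Heeringa, L.~Spek, and C.~Brune.
\newblock Deep networks are reproducing kernel chains.
\newblock arXiv:2501.03697, version of January 2025.

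\bibitem[Jacot et~al.(2022)]{jacot2022}
A.~Jacot, E.~Golikov, C.~Hongler, and F.~Gabriel.
\newblock Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity.
\newblock arXiv:2205.15809, 2022.

\bibitem[Nakhleh and Nowak(2026)]{nakhleh2026}
J.~Nakhleh and R.~D. Nowak.
\newblock Deep neural variation spaces: A unifying perspective on depth and complexity.
\newblock arXiv:2607.05546, 2026.

\bibitem[Neyshabur et~al.(2015)]{neyshabur2015}
B.~Neyshabur, R.~Tomioka, and N.~Srebro.
\newblock Norm-based capacity control in neural networks.
\newblock In \emph{Conference on Learning Theory}, 2015.

\bibitem[Ongie and Parhi(2026)]{ongie2026}
G.~Ongie and R.~Parhi.
\newblock Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks.
\newblock arXiv:2606.14954, 2026.

\bibitem[Parhi and Nowak(2021)]{parhi2021}
R.~Parhi and R.~D. Nowak.
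\newblock Banach space representer theorems for neural networks and ridge splines.
\newblock \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Parhi and Nowak(2022)]{parhi2022}
R.~Parhi and R.~D. Nowak.
\newblock What kinds of functions do deep neural networks learn? Insights from variational spline theory.
\newblock \emph{SIAM Journal on Mathematics of Data Science}, 4, 2022.

\bibitem[Shenouda et~al.(2024)]{shenouda2024}
J.~Shenouda, R.~Parhi, K.~Lee, and R.~D. Nowak.
\newblock Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression.
\newblock \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Shrikumar et~al.(2017)]{shrikumar2017}
A.~Shrikumar, P.~Greenside, and A.~Kundaje.
\newblock Learning important features through propagating activation differences.
\newblock In \emph{International Conference on Machine Learning}, 2017.

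\end{thebibliography}

\end{document}
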